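\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\minp}{(\min,+)}
\newcommand{\maxp}{(\max,+)}
\newcommand{\R}{\mathbf{R}}
\newcommand{\om}{\otimes}
\newcommand{\one}{\mathbf{1}}
\newcommand{\avg}{\mathsf{avg}}
\newcommand{\mpw}{\mathsf{mp}}
\newcommand{\agg}{\mathsf{agg}}
\newcommand{\dist}{\mathrm{dist}}
\newenvironment{proof}{\par\noindent{\bf Proof:} }{\hfill$\blacksquare$\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{How much can $\minp$ linear function approximation\\ gain over state aggregation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate Dynamic Programming (ADP) replaces the optimal $Q$ value-function of a large Markov Decision Process (MDP) by a function with few parameters. If that function is a $\minp$ linear combination of $k$ basis functions, projected $Q$ iteration converges and has an $L_\infty$ error bound. Two older architectures, averagers and state aggregation, have the same guarantees. We ask how much accuracy an arbitrary $\minp$ basis can gain over them. Suppose the basis has projection error $\epsilon$ on a symmetric convex class of value-functions, such as the unit ball of any norm, and that these functions oscillate by at most $R$. We show that some averager with $k$ nodes has error at most $\epsilon$, and that some partition into $k$ cells has error $O(\sqrt{R\epsilon\log k})$. Both the square root and the logarithm are necessary. With $k^{O(\log\log k)}$ cells the error falls to $O(\epsilon\log k)$. The constants do not depend on the number of states, on a dimension, or on the norm. Symmetry cannot be dropped: on nonnegative value-functions of bounded sum, $\minp$ bases are exponentially smaller than averagers, partitions and $\maxp$ bases.
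\end{abstract}

\section{Introduction}
An optimal policy of a discounted MDP can be read off from $Q^*$, the fixed point of the $Q$-Bellman operator $H$. When $Q^*$ is too large to store, ADP methods iterate $\Pi H$, where $\Pi$ maps into a family with $k$ parameters. In conventional linear function approximation (LFA) the family is a subspace. If $\Pi$ is a least squares projection, the iteration can diverge.

Lakshminarayanan and Bhatnagar \cite{LB} proposed the family of $\minp$ linear combinations $\min_j(\phi_j+r_j)$. The projection $\Pi_M$ onto this family is non-expansive in $L_\infty$. Their Approximate $Q$ Iteration (AQI) therefore converges for every basis, and its error is controlled by the projection error of $Q^*$. The basis in their experiment is of a special kind. Its rows are designed to be orthonormal in the $\minp$ sense, and it sorts state-action pairs into bins by reward. Such a basis performs state aggregation. Aggregation, and more generally the linear maps known as averagers, also give convergent iterations with $L_\infty$ bounds \cite{Gordon,TVR}. This suggests the question studied here: \emph{how much more accurate can the best $\minp$ basis be than the best averager, or the best partition, of the same size?}

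The one-element basis $\{Q^*\}$ is exact, so the question concerns a basis chosen from prior knowledge of the form $Q^*\in K$. Usually $K$ is a ball in some norm, and we treat all norms at once.

Earlier error estimates concern particular bases, and are mostly stated in the $\maxp$ algebra. Quadratic and distance functions are studied in \cite{FM,AGL}. Bach \cite{Bach} bounds the errors of partition and distance bases on Lipschitz functions by covering radii, and notes that the two bounds have the same order. Liu and Kolarijani \cite{LK} use quadratic and distance bases in fitted $Q$ iteration. The closest result is due to Gaubert, McEneaney and Qu \cite{GMQ}. They show that $k$ quadratics with a common Hessian approximate a non-degenerate smooth function of $m$ variables with error of order $k^{-2/m}$ and no better. Their bound holds for each such function but only for that dictionary. Ours are worst case bounds over $K$ that hold for every basis and need no geometry on the state space. They are analogues of Korovkin's saturation theorem for positive linear operators \cite{Kor}. We know of no earlier comparison that covers arbitrary $\minp$ bases.

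Let $\avg_k$, $\mpw_k$ and $\agg_k$ be the least worst case errors on $K$ of averagers, $\minp$ bases and partitions of size $k$. Let $R$ be the largest oscillation of a function in $K$. We prove the following.
\begin{enumerate}
\item If $K$ is symmetric and convex, then $\avg_k\le\mpw_k$. A conventional LFA with $k$ features thus matches the error bound of AQI, using $k$ Bellman backups per iteration (Theorem~\ref{thm:avg}).
\item For the same classes,
\begin{align}\label{main}
\frac{\agg_k^2}{96\,R\log(2k+3)}\ \le\ \mpw_k\ \le\ \agg_k .
\end{align}
So a $\minp$ basis can at most double the order of convergence of aggregation, up to a logarithm. Moreover, $k^{O(\log\log k)}$ cells give error $O(\mpw_k\log k)$ (Theorem~\ref{thm:agg}).
\item The square in \eqref{main} is necessary (Example~\ref{ex:line}). The supremum of $\agg_k^2/(R\,\mpw_k)$ over all symmetric convex classes is $\Theta(\log k)$ (Theorem~\ref{thm:log}).
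\item Without symmetry a $\minp$ basis can be exponentially smaller than the alternatives, and the choice between $\minp$ and $\maxp$ matters (Theorem~\ref{thm:sparse}).
\end{enumerate}
The main tool is an interpolation inequality for vector-valued functions on weighted graphs (Lemma~\ref{lem:landau}). Our results compare accuracy at a given number of parameters. We make no claim about the cost of constructing the averager or the partition. Logarithms are natural unless a base is shown.

\section{Markov Decision Processes}
An MDP has a finite state space $S$, a finite action set $A$, rewards $g_a(s)$, transition probabilities $p_a(s,s')$ and a discount factor $\alpha\in(0,1)$. We write $X=S\times A$. For $Q\in\R^X$ let
\[
(HQ)(s,a)=g_a(s)+\alpha\sum_{s'}p_a(s,s')\max_{a'}Q(s',a').
\]
The operator $H$ is monotone and is an $\alpha$-contraction in $L_\infty$, with fixed point $Q^*$. A policy that is greedy for $\tilde Q$ loses at most $2\|\tilde Q-Q^*\|_\infty/(1-\alpha)$ \cite{SY}.

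\subsection{Classes of value-functions}
\begin{definition}
A \emph{class} is a non-empty compact set $K\subset\R^X$. It is a \emph{ball} if it is convex and $K=-K$. The pseudometric and the oscillation of a class are
\[
\rho(x,y)=\max_{f\in K}|f(x)-f(y)|,\qquad R=\max_{x,y\in X}\rho(x,y).
\]
\end{definition}
A bound on a H\"older, Sobolev or kernel norm of $Q^*$ defines a ball. So does a bound on its weights in a conventional basis. The $Q$ value-functions of a fixed policy form a ball when the reward ranges over a ball. A symmetric convex set centred at a known $Q_0$ is handled by subtracting $Q_0$ from the class and from the basis functions.

Every $f\in\R^X$ is the $Q^*$ of an MDP with any prescribed transitions: take $g_a(s)=f(s,a)-\alpha\sum_{s'}p_a(s,s')\max_{a'}f(s',a')$. With one action, $X$ can be any finite set. Hence every class constructed below is a class of optimal value-functions.

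\section{Convergent ADP in conventional LFAs}
We recall the standard convergence argument \cite{Gordon,TVR}.
\begin{lemma}\label{lem:fix}
Let $\Pi\colon\R^X\to\R^X$ be non-expansive in $L_\infty$. Then the iterates of $\Pi H$ converge to a unique fixed point $\tilde Q$, and
$\|\tilde Q-Q^*\|_\infty\le\|\Pi Q^*-Q^*\|_\infty/(1-\alpha)$.
\end{lemma}
\begin{proof}
The map $\Pi H$ is an $\alpha$-contraction, and
$\|\tilde Q-Q^*\|_\infty\le\|\Pi H\tilde Q-\Pi HQ^*\|_\infty+\|\Pi Q^*-Q^*\|_\infty$.
\end{proof}

\begin{definition}
An \emph{averager} with nodes $x_1,\dots,x_k\in X$ is a map
\[
(\Pi_\Lambda f)(x)=\sum_{j=1}^k\Lambda(x,j)f(x_j),
\]
where each row of the feature matrix $\Lambda$ is a probability vector. We write $\avg_k(K)$ for the infimum of $\max_{f\in K}\|\Pi_\Lambda f-f\|_\infty$ over averagers with at most $k$ nodes.
\end{definition}
Averagers are linear and non-expansive in $L_\infty$, so Lemma~\ref{lem:fix} applies to them.

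\section{$\minp$ linear functions and partitions}
A $\minp$ basis $\Phi$ is a list of functions $\phi_1,\dots,\phi_k\colon X\to\R\cup\{+\infty\}$. We assume that each $\phi_j$ is finite somewhere and that at each $x$ some $\phi_j$ is finite. The span consists of the functions $\Phi\om r=\min_j(\phi_j+r_j)$. The least member of the span above $f$ is \cite{CGQ}
\begin{align}\label{proj}
\Pi_Mf=\Phi\om r(f),\qquad r_j(f)=\max_{x\in X}\big(f(x)-\phi_j(x)\big).
\end{align}
This map is monotone and commutes with adding constants, so it is non-expansive. AQI is the iteration of $\Pi_MH$ \cite{LB}.

\begin{definition}
The \emph{error} of $\Phi$ on $K$ is $\max_{f\in K}\|\Pi_Mf-f\|_\infty$. We write $\mpw_k(K)$ for its infimum over bases with at most $k$ functions.
\end{definition}
If $\Phi$ has error $\epsilon$ and $Q^*\in K$, then AQI has error at most $\epsilon/(1-\alpha)$. Conversely, if $v$ lies in the span and $\|v-f\|_\infty=\eta$, then $f\le\Pi_Mf\le v+\eta\le f+2\eta$. So any method that outputs a member of the span has worst case error at least $\epsilon/2$. This includes the variational scheme of \cite{LB}.

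We use only two properties of a basis with error $\epsilon$. Both follow from \eqref{proj}. For all $f\in K$ and $x\in X$,
\begin{subequations}
\begin{align}
\phi_j(x)+r_j(f)&\ge f(x)&&\text{for every }j,\label{above}\\
\phi_j(x)+r_j(f)&\le f(x)+\epsilon&&\text{for some }j.\label{active}
\end{align}
\end{subequations}
An index satisfying \eqref{active} is called \emph{active} for $(x,f)$.

The \emph{indicator} of a non-empty set $C\subset X$ is the basis function equal to $0$ on $C$ and $+\infty$ elsewhere. For the indicators of sets $C_1,\dots,C_k$ that cover $X$,
\begin{align}\label{cover}
(\Pi_Mf)(x)=\min_{j:\,x\in C_j}\ \max_{y\in C_j}f(y).
\end{align}
\emph{State aggregation} is the case in which the sets form a partition. Its error is the largest $\rho$-diameter of a cell. We write $\agg_k(K)$ for the least such error with at most $k$ cells. Clearly $\mpw_k\le\agg_k$.

Negating a $\maxp$ basis for $K$ gives a $\minp$ basis for $-K$. On balls, all our results therefore hold in both algebras.

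\section{$\minp$ LFAs and averagers}
The following argument is a minimax argument of the kind used for Smolyak's lemma in optimal recovery \cite{TWW}.

\begin{theorem}\label{thm:avg}
Let $\Phi$ have error $\epsilon$ on a ball $K$, and let $x_j$ be a minimizer of $\phi_j$. Some averager with nodes $x_1,\dots,x_k$ has error at most $\epsilon$ on $K$. Hence $\avg_k(K)\le\mpw_k(K)$.
\end{theorem}
\begin{proof}
Fix $x$. If $f\in K$ and $j$ is active for $(x,f)$, then
\[
f(x_j)\le\phi_j(x_j)+r_j(f)\le\phi_j(x)+r_j(f)\le f(x)+\epsilon .
\]
So $\max_{f\in K}\min_\lambda\big(\sum_j\lambda_jf(x_j)-f(x)\big)\le\epsilon$, where $\lambda$ ranges over probability vectors. By the minimax theorem, one vector $\lambda=\Lambda(x,\cdot)$ satisfies $\sum_j\lambda_jf(x_j)-f(x)\le\epsilon$ for all $f\in K$. Replacing $f$ by $-f$ gives the bound on the other side.
\end{proof}

\begin{corollary}
For every MDP with $Q^*\in K$, the iteration $\theta_j\leftarrow(H\Lambda\theta)(x_j)$, $j=1,\dots,k$, converges to a vector $\theta^*$ with $\|\Lambda\theta^*-Q^*\|_\infty\le\epsilon/(1-\alpha)$.
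\end{corollary}
\begin{proof}
The update is an $\alpha$-contraction of $\R^k$, and $\Lambda\theta^*$ is the fixed point of $\Pi_\Lambda H$. Apply Lemma~\ref{lem:fix}.
\end{proof}
Each step evaluates $H$ at $k$ state-action pairs, whereas \eqref{proj} maximizes over all of $X$.

\section{$\minp$ LFAs and state aggregation}
Throughout this section $\Phi$ has $k$ functions and error $\epsilon$ on $K$. We show that any $k+1$ points include two that are close in $\rho$. The first step is a version of the fooling set argument of communication complexity \cite{KN}. It holds for every class.

\begin{lemma}\label{lem:collide}
Let $x_1,\dots,x_{k+1}\in X$ and $f_1,\dots,f_{k+1}\in K$, and put
\[
\sigma_{il}=f_i(x_l)-f_i(x_i)+f_l(x_i)-f_l(x_l).
\]
Then $\sigma_{il}\le2\epsilon$ for some $i\ne l$.
\end{lemma}
\begin{proof}
Two of the pairs, say $(x_i,f_i)$ and $(x_l,f_l)$, share an active index $j$. By \eqref{above} and \eqref{active},
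\[
f_i(x_l)+f_l(x_i)\le\phi_j(x_l)+r_j(f_i)+\phi_j(x_i)+r_j(f_l)\le f_i(x_i)+f_l(x_l)+2\epsilon .
\]
\end{proof}

For a general norm there is no evident choice of the $f_i$ that makes every $\sigma_{il}$ large. We argue by duality, using the next lemma. It is a graph form of Landau's inequality, which bounds a first derivative in terms of the function and its second derivative. The proof combines smoothing by a resolvent, as in \cite{Ball}, with the entropy method for harmonic functions \cite{BDKY}.

\begin{lemma}\label{lem:landau}
Let $v_1,\dots,v_N$ lie in a seminormed space, with $\|v_i-v_l\|\le R$ for all $i,l$. Let $w_{il}=w_{li}\ge0$ and $\sum_{i,l}w_{il}=1$. Put
\[
G=\sum_{i,l}w_{il}\|v_i-v_l\|,\qquad B=\sum_i\Big\|\sum_lw_{il}(v_i-v_l)\Big\|.
\]
Then $G^2\le24\,RB\log(2N+1)$.
\end{lemma}
\begin{proof}
Translate so that $v_1=0$. Then $\|v_i\|\le R$ for all $i$. Let $w_i=\sum_lw_{il}$ and $\pi_i=(w_i+1/N)/2$. Thus $\pi$ is a probability vector with $w_i\le2\pi_i$ and $\pi_i\ge1/(2N)$. Define
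\[
(\Delta h)_i=\frac1{\pi_i}\sum_lw_{il}(h_i-h_l).
\]
By symmetry of $w$, all $h,h'\in\R^N$ satisfy
\begin{align}\label{parts}
\sum_i\pi_i(\Delta h)_ih'_i=\frac12\sum_{i,l}w_{il}(h_i-h_l)(h'_i-h'_l).
\end{align}
So $\Delta$ is positive semidefinite in $L_2(\pi)$, and $I+t\Delta$ is invertible for every $t>0$.

Fix $t>0$ and an index $z$. Let $\one_z$ be the $z$-th unit vector, and let $h=h^z$ solve
\begin{align}\label{resolvent}
h+t\Delta h=\one_z/\pi_z .
\end{align}
We have $\Delta h\le0$ at a minimum of $h$ and $\Delta h\ge0$ at a maximum. Hence $0\le h\le1/\pi_z\le2N$. Summing \eqref{resolvent} against $\pi$ gives $\sum_i\pi_ih_i=1$. Now sum \eqref{resolvent} against $\pi_i\log(1+h_i)$. Using \eqref{parts} and $h_i\log(1+h_i)\ge0$, we get
\[
\frac t2\sum_{i,l}w_{il}(h_i-h_l)\log\frac{1+h_i}{1+h_l}\ \le\ \log(1+h_z)\ \le\ \log(2N+1).
\]
The logarithmic mean is at most the arithmetic mean, so $(a-b)^2\le\frac{a+b}2(a-b)\log\frac ab$ for $a,b>0$. Take $a=1+h_i$ and $b=1+h_l$, and note that
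\[
\sum_{i,l}w_{il}\,\frac{2+h_i+h_l}2=1+\sum_iw_ih_i\le3 .
\]
The Cauchy--Schwarz inequality then gives, for every $z$,
\begin{align}\label{grad}
\sum_{i,l}w_{il}|h^z_i-h^z_l|\le\sqrt{6\log(2N+1)/t}.
\end{align}

By \eqref{resolvent}, the matrix $(I+t\Delta)^{-1}$ has entries $\pi_zh^z_i$. Therefore
\[
v_i=\sum_z\pi_zh^z_i\,\big(v_z+t(\Delta v)_z\big).
\]
Also $\sum_z\pi_z\|(\Delta v)_z\|=B$. The triangle inequality and \eqref{grad} yield
\[
G\le\sum_z\pi_z\|v_z+t(\Delta v)_z\|\sum_{i,l}w_{il}|h^z_i-h^z_l|
\le(R+tB)\sqrt{6\log(2N+1)/t}.
\]
Square this and use $\inf_{t>0}(R+tB)^2/t=4RB$.
\end{proof}

We call $K$ an \emph{ellipsoid} if $K=\{\langle\theta,\psi(\cdot)\rangle:\|\theta\|_2\le1\}$ for some map $\psi$ from $X$ to a Euclidean space.

\begin{lemma}\label{lem:close}
Let $K$ be a ball. Suppose $x_1,\dots,x_{k+1}$ satisfy $0<\delta\le\rho(x_i,x_l)\le R'$ for all $i\ne l$. Then
\begin{enumerate}
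\item[(a)] $\delta^2\le24R'\epsilon\log(2k+3)$;
\item[(b)] $\delta\le k\epsilon$;
\item[(c)] $\delta^2\le2R'\epsilon$ if $K$ is an ellipsoid.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\rho_{il}=\rho(x_i,x_l)$.

(a) Since $K=-K$, the formula $\|v\|=\max_{f\in K}\langle f,v\rangle$ defines a seminorm on $\R^X$. The unit vectors $v_i=\one_{x_i}$ satisfy $\|v_i-v_l\|=\rho_{il}$. Let $w$ range over symmetric nonnegative matrices with zero diagonal and total sum $1$. The expression
\[
\sum_{i,l}w_{il}\sigma_{il}=2\sum_i\Big\langle f_i,\sum_lw_{il}(v_l-v_i)\Big\rangle
\]
is bilinear in $w$ and $(f_1,\dots,f_{k+1})\in K^{k+1}$. By Lemma~\ref{lem:collide}, its minimum over $w$ is always at most $2\epsilon$. The minimax theorem gives one $w$ for which it is at most $2\epsilon$ for all choices of the $f_i$. Maximizing over each $f_i$ shows that $B\le\epsilon$ for this $w$. Since $G\ge\delta$, Lemma~\ref{lem:landau} with $N=k+1$ proves the claim.

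(b) For $m\ne i$ choose $h_{im}\in K$ with $h_{im}(x_m)-h_{im}(x_i)=\rho_{im}$, and set $h_{ii}=0$. Then $f_i=\frac1k\sum_mh_{im}$ lies in $K$, and for $i\neq l$,
\[
k\sigma_{il}=\sum_m\big(h_{im}(x_l)-h_{im}(x_i)+h_{lm}(x_i)-h_{lm}(x_l)\big).
\]
For $m\notin\{i,l\}$ the summand is at least $(\rho_{im}-\rho_{lm})+(\rho_{lm}-\rho_{im})=0$. For $m=i$ and for $m=l$ it equals $\rho_{il}$. So $\sigma_{il}\ge2\delta/k$ for all $i\ne l$, and Lemma~\ref{lem:collide} applies.

(c) Here $\rho(x,y)=\|\psi(x)-\psi(y)\|_2$. Let $f_i$ have parameter $\theta_i=(\psi(x_1)-\psi(x_i))/R'$. Then $\sigma_{il}=\rho_{il}^2/R'$, and Lemma~\ref{lem:collide} applies again.
\end{proof}

\begin{theorem}\label{thm:agg}
Let $K$ be a ball and let $E=96\,\mpw_k(K)\log(2k+3)$. Then
\begin{enumerate}
\item[(a)] $\agg_k\le\sqrt{RE}$, and $\agg_k\le\sqrt{8R\,\mpw_k}$ if $K$ is an ellipsoid;
\item[(b)] $\agg_k\le2k\,\mpw_k$;
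\item[(c)] $\agg_{k^t}\le k^{2^{1-t}}E$ for every integer $t\ge1$.
\end{enumerate}
In particular, for $k\ge2$ some partition into at most $k^{1+\lceil\log_2\log_2k\rceil}$ cells has error at most $2E$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:close} holds for every basis of size at most $k$, so it holds with $\epsilon=\mpw_k$. Let $Y\subset X$ have diameter at most $R'$, and put $\delta_0=\frac12\sqrt{R'E}$. Take a maximal subset of $Y$ whose mutual distances exceed $\delta_0$. By Lemma~\ref{lem:close}(a) it has at most $k$ points. Assign each point of $Y$ to a nearest one. This splits $Y$ into at most $k$ cells of diameter at most $2\delta_0=\sqrt{R'E}$.

Taking $Y=X$ gives the first bound in (a). The same argument with parts (c) and (b) of Lemma~\ref{lem:close} gives the ellipsoid bound and (b).

The case $t=1$ of (c) follows from (b). If $k^t$ cells have diameter at most $R'=k^{2^{1-t}}E$, splitting each of them as above gives $k^{t+1}$ cells of diameter at most $k^{2^{-t}}E$. This proves (c). The last claim holds because $k^{1/\log_2k}=2$.
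\end{proof}

As a special case, the rate $k^{-2/m}$ found in \cite{GMQ} for quadratics cannot be improved by another fixed basis, however smooth the class is.

\begin{corollary}
Let $q=\lfloor k^{1/m}\rfloor$, and let $X\subset[0,1]^m$ contain the grid $\{0,\frac1q,\dots,1\}^m$. If $K$ contains the functions $x\mapsto\langle\theta,x\rangle$ with $\|\theta\|_2\le1$, then $\mpw_k(K)\ge k^{-2/m}/(8\sqrt m)$.
\end{corollary}
\begin{proof}
These linear functions form an ellipsoid with $R\le\sqrt m$. The grid has more than $k$ points, so $\agg_k\ge1/q$ for this ellipsoid. Apply Theorem~\ref{thm:agg}(a).
\end{proof}

\section{Examples}
We now show that the square root and the logarithm in Theorem~\ref{thm:agg}(a) are necessary, and that $K$ must be both symmetric and convex.

\subsection{The square root}
The quadratic basis of \cite{FM} suffices here.
\begin{example}\label{ex:line}
Let $X=\{0,\frac1q,\dots,1\}$ and $K=\{x\mapsto\theta x:|\theta|\le1\}$. Then $R=1$ and $\agg_q=1/q$. Let $\phi_j(x)=(x-z_j)^2$, where the $z_j$ are the midpoints of $k$ equal subintervals of $[-\frac12,\frac32]$. For $f(x)=\theta x$ we have $r_j(f)\le\theta z_j+\theta^2/4$. Hence
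\[
(\Pi_Mf)(x)-f(x)\le\min_j(x-\theta/2-z_j)^2\le1/k^2 .
\]
For $q=k$ this gives $\agg_k\ge\sqrt{R\,\mpw_k}$ and $\agg_k\ge k\,\mpw_k$.
\end{example}
So the exponent $1/2$ in (a) cannot be raised, and (b) is sharp up to the factor $2$. Taking larger $q$ shows that error $O(\mpw_k\log k)$ can require $\Omega(k^2/\log k)$ cells. We do not know whether $k^{O(1)}$ cells always suffice.

\subsection{The logarithm}
We build a state space from overlapping discrete cubes, with fewer cubes than points. Each function in the class will be nearly affine on each cube. Linear relations among the slopes will force every point to be nearly the maximum of some cube containing it. The indicators of the cubes then form a good basis. The first lemma supplies the relations.

\begin{lemma}\label{lem:gadget}
There are an integer $\nu\ge2$, a power of two $D\le2^{\nu-1}$, and a linear subspace $U\subset(\R^\nu)^D$ with the following properties.
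\begin{enumerate}
\item[(i)] Every $\zeta=(\zeta_1,\dots,\zeta_D)\in U$ has a block $\zeta_c$ with no positive coordinate.
\item[(ii)] For every $c$ and $y\in\R^\nu$ there is $\zeta\in U$ with $\zeta_c=y$ and $\|\zeta_{c'}\|_1\le\|y\|_1/5$ for all $c'\ne c$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\nu$ be a large power of two, $p=\nu^9$ and $D=p^2$. Then $D\le2^{\nu-1}$. Take independent standard Gaussian vectors $\gamma_{c,i}\in\R^p$ for $1\le c\le D$ and $0\le i\le\nu$. Let $U=\{\zeta(\xi):\xi\in\R^p\}$, where
\[
\zeta(\xi)_{c,i}=\langle\gamma_{c,i}+2\nu\gamma_{c,0},\,\xi\rangle,\qquad1\le i\le\nu .
\]
By Bernstein's inequality, each of the bounds
\begin{align}\label{gram}
\Big|\frac1p\langle\gamma_{c,i},\gamma_{c',i'}\rangle-\one\{(c,i)=(c',i')\}\Big|\le\nu^{-3}
\end{align}
fails with probability $\exp(-\Omega(\nu^3))$. Their number is polynomial in $\nu$, so they all hold with probability tending to $1$. They imply $\|\gamma_{c,i}\|_2\le2\sqrt p$.

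Fix a $1/(8\sqrt p)$-net of the unit sphere with at most $(17\sqrt p)^p$ points. For a net point $\xi_0$ and an index $c$, consider the event
\[
\langle\gamma_{c,0},\xi_0\rangle\le-1\quad\text{and}\quad\langle\gamma_{c,i},\xi_0\rangle\le\nu\ \text{ for all }i\ge1 .
\]
It has probability at least $0.15(1-1/\nu)\ge0.1$, independently over $c$. So every net point has such an index $c$, except with probability $(17\sqrt p)^p\,0.9^{p^2}\to0$. Fix vectors with this property that also satisfy \eqref{gram}.

(i) By homogeneity it suffices to treat $\|\xi\|_2=1$. Take a nearest net point $\xi_0$ and its index $c$. Then $\zeta(\xi_0)_{c,i}\le-\nu$ for all $i$. Passing from $\xi_0$ to $\xi$ changes this coordinate by at most $(2\nu+1)/4\le\nu$.

(ii) Let $\Gamma$ be the matrix $(\langle\gamma_{c,i},\gamma_{c,i'}\rangle/p)_{0\le i,i'\le\nu}$. By \eqref{gram}, $\Gamma-I$ has norm at most $1/2$ as an operator on $\ell_1$. So $\beta=\Gamma^{-1}(0,y)$ satisfies $\|\beta\|_1\le2\|y\|_1$. For $\xi=\frac1p\sum_i\beta_i\gamma_{c,i}$ we have $\zeta(\xi)_c=y$. For $c'\ne c$, \eqref{gram} gives
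\[
\|\zeta(\xi)_{c'}\|_1\le\nu(2\nu+1)\cdot2\nu^{-3}\|y\|_1\le\|y\|_1/5 .
\]
\end{proof}

\begin{theorem}\label{thm:log}
There is an absolute constant $C$ such that for every sufficiently large $k$ some ball $K$ has
\[
R\le4,\qquad\agg_k(K)\ge\tfrac38,\qquad\mpw_k(K)\le\frac C{\log k}.
\]
\end{theorem}
\begin{proof}
Fix $\nu$, $D$ and $U$ from Lemma~\ref{lem:gadget}, and put $b=2^\nu$. Let $L$ be the largest integer with $4b^{4L+6}\le k$. Then $L=\Omega(\log k)$.

\emph{The state space.} By a theorem of Erd\H{o}s and Sachs \cite{ES}, there is a $b$-regular graph of girth at least $4L+6$ with $k_0\le4b^{4L+6}$ vertices. Take its bipartite double cover. Call the $k_0$ vertices on one side \emph{cubes}. Split each vertex on the other side into $b/D\ge2$ vertices of degree $D$, and call these \emph{points}. Neither operation decreases the girth. Let $X$ be the set of points, and identify each cube with its set of neighbours. Then $|X|\ge2k_0$, each cube has $2^\nu$ points, and each point lies in $D$ cubes.

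Label the points of each cube bijectively by $\{0,1\}^\nu$. For points $z,z'$ of a cube $c$, let $\chi_c(z,z')\in\{0,1\}^\nu$ mark the coordinates in which their labels differ. If $h$ is an affine function of the labels on $c$, there is a vector $y$ with $h(z')-h(z)=\langle y,\chi_c(z,z')\rangle$ for all $z'\in c$. We call $y$ the \emph{slope} of $h$ on $c$ at $z$. Slopes at different points of $c$ differ only in signs. Their common $\ell_1$ norm bounds the oscillation of $h$ on $c$. At each point we number the cubes through it from $1$ to $D$, so that an element of $U$ assigns a slope to each of them.

\emph{The class.} Let $K$ consist of the functions $f$ with $\|f\|_\infty\le2$ such that, for each point $z$, some $\zeta\in U$ satisfies
\begin{align}\label{local}
\big|f(z')-f(z)-\langle\zeta_c,\chi_c(z,z')\rangle\big|\le2/L\qquad\text{for all cubes }c\ni z\text{ and all }z'\in c .
\end{align}
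The set $K$ is a bounded projection of a symmetric polyhedron. So it is a ball, and $R\le4$.

\emph{The basis.} Let $f\in K$ and $z\in X$. By Lemma~\ref{lem:gadget}(i) and \eqref{local}, some cube $c\ni z$ has $\max_cf\le f(z)+2/L$. By \eqref{cover}, the $k_0$ indicators of the cubes have error at most $2/L$.

\emph{Separation.} We claim that $\rho(x,x')\ge3/8$ for all $x\ne x'$. Let $\dist$ be half the distance in the bipartite graph, and put
\[
\kappa(z)=\max\{0,\,1-\dist(x,z)/L\}.
\]
This function varies by at most $1/L$ on each cube, so it satisfies \eqref{local} with $\zeta=0$ and lies in $K$. It proves the claim when $\dist(x,x')\ge L/2$.

Suppose $\dist(x,x')<L/2$. By the girth bound, the vertices within $2L+2$ edges of $x$ induce a tree, which we root at $x$. Let $c_0$ and $x_0$ be the cube and the point that follow $x$ on the path to $x'$. We define a function $h$ that is affine on every cube of the tree. On $c_0$, set $h(x)=0$ and take as slope at $x$ a coordinate unit vector for which $h(x_0)=1$. Lemma~\ref{lem:gadget}(ii) extends this slope to an element $\zeta^x\in U$, which defines $h$ on the other cubes through $x$. Continue outwards. At a point $z$ with $1\le\dist(x,z)\le L$, extend the slope on the parent cube to $\zeta^z\in U$ in the same way, and use it to define $h$ on the child cubes. Set $h=0$ off the tree.

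The slope norms shrink by a factor of at least $5$ in each generation. Hence
\[
\|h\|_\infty\le\sum_{i\ge0}5^{-i}=\tfrac54,\qquad h(x')\ge1-\sum_{i\ge1}5^{-i}=\tfrac34 .
\]
Let $f=\kappa h$. If $\dist(x,z)\le L$ and $z,z'\in c$, then
\[
f(z')-f(z)=\langle\kappa(z)\zeta^z_c,\chi_c(z,z')\rangle+(\kappa(z')-\kappa(z))h(z').
\]
The last term has absolute value at most $5/(4L)$, so \eqref{local} holds at $z$ with $\zeta=\kappa(z)\zeta^z$. If $\dist(x,z)>L$, then $f$ vanishes on every cube through $z$. Thus $f\in K$, and $f(x')-f(x)\ge\frac12\cdot\frac34$. This proves the claim.

\emph{Padding.} Add $k-k_0$ new points, on which $f$ may take any values in $[-2,2]$. Give each new point its own indicator. There are now $k$ basis functions with error at most $2/L$. There are more than $k$ points, with mutual distances at least $3/8$, and $R\le4$ still holds.
\end{proof}

\begin{corollary}
The supremum of $\agg_k^2/(R\,\mpw_k)$, over all finite $X$ and all balls with $\agg_k>0$, is $\Theta(\log k)$ as $k\to\infty$.
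\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:agg}(a) with Theorem~\ref{thm:log}.
\end{proof}

\subsection{Classes that are not balls}
Convexity is needed for a simple reason. On $X=\{-1,1\}^m$, let $K$ consist of the coordinate functions and their negatives. These $2m$ functions form an exact basis, but $\agg_k=2$ for every $k<2^m$.

To see the role of symmetry, let $|X|=N$ and consider the convex class
\[
K_+=\Big\{f\ge0:\ \sum_{x}f(x)\le1\Big\}.
\]
It contains the value-function of every doubly stochastic chain whose rewards are nonnegative and sum to at most $1-\alpha$. The basis below is a superimposed code \cite{KS}, and \eqref{cover} decodes it in the manner of the count-min sketch \cite{CM}.

\begin{theorem}\label{thm:sparse}
For integers $2\le m\le N$ and $k=\lceil em^2\log N\rceil$, we have $\mpw_k(K_+)\le1/m$. Every averager, partition or $\maxp$ basis of size less than $N$ has error at least $1$ on $K_+$.
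\end{theorem}
\begin{proof}
Form $C_1,\dots,C_k$ by putting each point in each set independently with probability $1/m$. Fix a point $x$ and a set $T$ of $m-1$ other points. A given $C_j$ contains $x$ and misses $T$ with probability $\frac1m(1-\frac1m)^{m-1}\ge\frac1{em}$. So the probability that no $C_j$ does is less than $N^{-m}$. There are at most $N^m$ pairs $(x,T)$, so some family serves all of them. Use the indicators of its non-empty sets.

Given $f\in K_+$ and $x$, let $T$ consist of the $m-1$ points other than $x$ with the largest values of $f$. Outside $T\cup\{x\}$ we have $f\le1/m$. By \eqref{cover},
\[
(\Pi_Mf)(x)\le\max\{f(x),1/m\}\le f(x)+1/m .
\]

For the lower bounds, note that every unit vector $\one_x$ lies in $K_+$. An averager has error $1$ on $\one_x$ when $x$ is not a node. A partition has error $1$ when some cell has two points. A $\maxp$ basis of size $k'<N$ gives a $\minp$ basis for $-K_+$ with the same error $\epsilon$. Apply Lemma~\ref{lem:collide} to $k'+1$ distinct points with $f_i=-\one_{x_i}$. Every $\sigma_{il}$ with $i\ne l$ equals $2$, so $\epsilon\ge1$.
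\end{proof}

On $K_+$, then, a basis of $O(m^2\log N)$ functions, chosen without seeing the MDP, gives AQI an error of at most $1/(m(1-\alpha))$. This gain requires overlapping basis functions, and it requires the $\minp$ algebra chosen in \cite{LB}.

\end{document}
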